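# Invariance Conditions and Minimal Time in the Approximate Null-Controllability of Self-Regulated Switch Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-square approximate null-controllability of continuous, piecewise linear switch systems whose switching is inhibited by the state. There are finitely many modes, each controllable through a common control matrix, and all jump rates carry a non-increasing factor $\varphi(|Lx|)$. The relevant scale is $\omega(R)=\log\log R/\log R$. If $\varphi$ tends to zero more slowly than $\omega$, controllability is equivalent to an algebraic invariance condition involving $L$. If $L\neq0$ and $\varphi$ decays faster than a suitable power of $\omega$, the system is controllable in every time. For non-degenerate single-input systems of dimension $n\ge3$, with $L\ne0$ and no direct action of the control on $Lx$, the critical power is $2n-5$. At this power there is a positive, finite minimal time, which we compute, and exact null-controllability fails in every time.

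## 1 Introduction

This paper concerns controlled piecewise deterministic Markov processes [3] of switch type. Such a process has a mode $\gamma$, which jumps in a finite set, and a continuous component $X$, which solves $\dot X=A_\gamma X+Bu$. We let the two components influence each other: the mode jumps from $i$ to $j$ at the rate $q_{ij}\varphi(|LX|)$, where $\varphi$ is positive and non-increasing. We ask how much inhibition is needed before $X_T$ can be made arbitrarily small in mean square, using unconstrained controls of finite mean energy.

The motivation comes from gene networks. There $\gamma$ is the state of a promoter, $X$ collects the gene products, and $LX$ is the part of these products that acts back on the promoter. Repression is usually modelled by a Hill function $\varphi(R)=1/(1+R^h)$. As in [8], we ignore sign constraints on concentrations.

For rates independent of the state, Goreac and Martinez [8] obtained invariance conditions by duality with backward stochastic equations. Goreac, Grosu and Rotenstein [7] gave an equivalent iterative criterion when the number of jumps is bounded. Goreac studied reachable targets [6], and separated approximate from exact null-controllability for a given initial mode [5]. For Brownian systems with constant coefficients, Lü and Wang [10] recently proved that these two notions coincide and do not depend on the horizon. In these works the law of the noise does not depend on the control, so the problem is linear.

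Mutual influence is raised in [8, Section 4.2]. There, Kalman's condition in every mode is proved sufficient under a symmetry and commutation hypothesis, and the authors observe that the proof extends to state-dependent jumps. Together with Kalman's condition, that hypothesis forces $B$ to be onto. We know of no criterion for general $B$. Linear duality is no longer available, and the answer depends on the behaviour of $\varphi$ at infinity.

A rough count indicates the scale. An attempt to reach the origin in time $1/\sigma$ makes the state peak by a factor $\sigma^N$, for some integer $N$ (see [11], [12]). At jump rate $\lambda$, the attempt is interrupted with probability about $\lambda/\sigma$, so the mean square is multiplied by $\lambda\sigma^{2N-1}$. To fit $k$ attempts into a bounded time one needs $\sigma\approx k$, and after $k$ failures the state has size $R\approx k^{Nk}$. The rate at size $R$ should therefore be at most of order $k^{-(2N-1)}$, that is, of order $(\log\log R/\log R)^{2N-1}$.

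Section 2 presents the model. Section 3 gives one necessary condition (Proposition 1) and two sufficient ones (Propositions 2 and 3). Section 4 applies them to systems with controllable modes.

- Criterion 1 is an equivalent invariance condition when $\varphi\to0$ and $\varphi/\omega\to\infty$.
- Criterion 2 gives controllability in every time when $L\ne0$ and $\varphi=o(\omega^{2\kappa-5})$, where $\kappa\ge3$ bounds the controllability indices. This covers all Hill functions.
- Theorem 1 computes the minimal time for a single input, when $n\ge3$, $L\neq0$, $LB=0$ and $\varphi/\omega^{2n-5}$ has a limit. It needs a non-degeneracy condition, which is generic as soon as the transition graph has a cycle.

Section 5 lists the cases left open.

We borrow the scaling of fast controls [11], flat outputs [4], dissipation inequalities [13] and the enlargement of control directions by large excursions [9]. The nonlinearity is handled by a supremum of truncated quadratic forms in Proposition 1, and by loops of growing amplitude in Proposition 3.

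## 2 A Self-Regulated Switch Model

### 2.1 The Controlled Jump Mechanism

Let $E$ be a finite set, and let $q_{ij}\ge0$ with $q_{ii}=0$. Put $q_i=\sum_jq_{ij}$. Let $A_i\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times d}$, and let $L$ be a matrix with $n$ columns. The function $\varphi:[0,\infty)\to(0,1]$ is continuous and non-increasing. We consider
$$\dot X_t=A_{\gamma_t}X_t+Bu_t,\qquad \gamma\text{ jumps from }i\text{ to }j\text{ with intensity }q_{ij}\varphi(|LX_t|).\tag{1}$$

A control is a predictable process on the canonical space of mode paths, with locally square integrable paths. Given the initial data, it determines $X$ path by path. The law of $\gamma$ on $[0,T]$ is then defined by the density
$$\prod_{\tau_k\le T}\varphi(|LX_{\tau_k}|)\;\exp\int_0^Tq_{\gamma_t}\big(1-\varphi(|LX_t|)\big)\,dt\tag{2}$$
with respect to the Markov chain with rates $q_{ij}$ (see [2]). Here $\tau_1<\tau_2<\dots$ are the jump times, and we set $\tau_0=0$. The density is bounded by $e^{T\max_i q_i}$.

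We write $\mathbb E$ for expectation under this law. A control is *admissible* if $\mathbb E\int_0^T|u_t|^2dt<\infty$. By Gronwall's lemma, $\mathbb E\sup_{t\le T}|X_t|^2$ is then finite.

### 2.2 Null-Controllability and Minimal Time

**Definition 1.** System (1) is *approximately null-controllable in time $T$* if $\inf_u\mathbb E|X_T|^2=0$ for every initial mode and state, the infimum being over admissible controls. It is *exactly null-controllable in time $T$* if the value $0$ is always attained.

Both properties persist when $T$ increases, since the control can be extended by zero. We denote by $T^*\in[0,\infty]$ the infimum of the times of approximate null-controllability.

With probability at least $e^{-Tq_i}$, the initial mode $i$ does not jump before $T$. As in [8, Proposition 1], the following condition is therefore necessary for $T^*<\infty$, and **we assume it from now on**:
$$\operatorname{Rank}[B,A_iB,\dots,A_i^{n-1}B]=n\quad\text{for every }i\in E.\tag{K}$$

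For an integer $N\ge1$ we put $\beta=2N-1$ and
$$a_N^-=\liminf_{R\to\infty}\frac{\varphi(R)}{\omega(R)^\beta},\qquad a_N^+=\limsup_{R\to\infty}\frac{\varphi(R)}{\omega(R)^\beta},\qquad t_N(c)=\frac\beta N\,c^{1/\beta}\quad(0\le c\le\infty).$$

For a symmetric matrix $P$ we write $P(x)=\langle Px,x\rangle$. A *trajectory of mode $i$* is a solution of $\dot\xi=A_i\xi+Bu$ with bounded deterministic $u$. Constants $c,C>0$ may change from line to line and never depend on the large parameters $\sigma,k,l$.

## 3 Necessary Conditions and Sufficient Conditions

### 3.1 A Necessary Condition

The first result identifies families of quadratic forms which prevent controllability in short time.

**Proposition 1.** *Let $N\ge1$ and $m>0$. Suppose that there are seminorms $y_i$ and, for all large $\sigma$, positive semi-definite matrices $P_i^\sigma$, of class $C^1$ in $\sigma$. Suppose that their kernels $K_i$ contain $\operatorname{Im}B$ and do not depend on $\sigma$, and that the following hold for all $i$ and $x$.*

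*(N1) $P_i^\sigma(x)\le C|x|^2$ and $|\sigma\partial_\sigma P_i^\sigma(x)|\le CP_i^\sigma(x)$.*

*(N2) One has*
$$2\langle P_i^\sigma x,A_ix\rangle+\sigma P_i^\sigma(x)\ge-CP_i^\sigma(x)-\min\big\{\sigma^{-\beta}y_i(x)^2,\ C\sigma^{1-N}y_i(x)P_i^\sigma(x)^{1/2}\big\}.$$

*(N3) If $0<P_i^\sigma(x)<\sigma^{-\beta}y_i(x)^2$, then $|Lx|\le Cy_i(x)$, and $\sum_jq_{ij}P_j^{\sigma'}(x)\ge m\,y_i(x)^2$ for all $\sigma'\ge\sigma$.*

*Let $X_0\notin K_{\gamma_0}$. If $T<t_N(ma_N^-)$, then $\inf_u\mathbb E|X_T|^2>0$. If $a_N^->0$, then for no $T$ does an admissible control give $X_T=0$ almost surely.*

*Proof.* **Step 1: a test function.** Let $T<t_N(ma_N^-)$. Choose $a\in(0,a_N^-)$, $\nu>N$ and $\alpha>T/\beta$ such that
$$\theta:=am/(\nu\alpha)^\beta>1.$$
Choose $\delta>0$ with $\delta+T/(\beta\alpha)<1$, and put
$$g(t)=-\beta\log\Big(\delta+\frac t{\beta\alpha}\Big),\qquad s(t)=-g'(t).$$
These functions are smooth and positive on $[0,T]$, and $(\alpha s)^\beta=e^g$. For a large integer $k_0$, define
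$$U_{i,k}(t,x)=e^{-kg(t)}P_i^{ks(t)}(x),\qquad M_k=(k!)^{2\nu},\qquad\Theta_i=\sup_{k\ge k_0}\min\{U_{i,k},M_k\}.$$

By (N1), on compact sets the $U_{i,k}$ are uniformly Lipschitz and tend to zero. Thus $\Theta_i$ is locally Lipschitz and the supremum is attained. Moreover $\Theta_i(t,x)\le C|x|^2$, and $\Theta_i(t,x)>0$ exactly when $x\notin K_i$.

Fix $i,k,t,x$. Write $\sigma=ks(t)$, $U=U_{i,k}(t,x)$, $y=y_i(x)$ and $Y=e^{-kg}\sigma^{-\beta}y^2$. Since $P_i^\sigma B=0$, the derivative of $U_{i,k}$ along the dynamics of mode $i$ does not involve the control. By (N1) and (N2), it satisfies
$$\dot U\ge-CU-\Delta,\qquad\Delta:=\min\{Y,\ C(\sigma UY)^{1/2}\}.\tag{3}$$

**Step 2: the jumps compensate for $\Delta$.** Put $G=\varphi(|Lx|)\sum_jq_{ij}\Theta_j(t,x)$. We claim that, for $k_0$ large,
$$0<U\le M_k\quad\Longrightarrow\quad\Delta\le U+G.\tag{4}$$
This is clear if $Y\le U$. Otherwise (N3) applies. Let $q_*$ be the least positive $q_{ij}$, and let $l\ge k+1$ be the least integer such that
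$$me^{-lg}y^2\le q_*M_l.$$
Then
$$\sum_jq_{ij}\Theta_j\ge\min\Big\{\sum_jq_{ij}U_{j,l},\ q_*M_l\Big\}\ge me^{-lg}y^2 .$$
Also $|Lx|\le Cy\le C^l(l!)^\nu$. As $\omega\big(C^l(l!)^\nu\big)\sim1/(\nu l)$ and $\varphi$ is non-increasing, we have $\varphi(|Lx|)\ge a(\nu l)^{-\beta}$ for $k_0$ large. Put $r=l-k-1$. Since $\sigma^\beta=k^\beta e^g\alpha^{-\beta}$, we obtain
$$G\ge\theta\,(k/l)^\beta e^{-rg}\,Y.\tag{5}$$

If $r=0$, this gives $G\ge Y\ge\Delta$ for $k_0$ large.

If $r\ge1$, then $l/k\le2^r$, so (5) gives $G\ge C^{-r}Y$. The minimality of $l$ gives
$$\sigma^\beta Y\ge e^{-(k+r)g}y^2\ge cM_{k+r}\ge ck^{2\nu r}U.$$
Hence $\sigma U\le Ck^{2N-2\nu r}Y$, and therefore $\Delta\le Ck^{-(\nu-N)r}Y$. For $k_0$ large, this is at most $G$ for every $r\ge1$. This proves (4).

**Step 3: a submartingale.** Let $u$ be admissible, and put $Z_t=\Theta_{\gamma_t}(t,X_t)$. Between jumps, $Z$ is absolutely continuous. Consider a time at which $Z$ and $X$ are differentiable and (1) holds.

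If $Z_t=0$, then $\dot Z_t=0$. Otherwise, let $k$ attain the supremum. Then $\dot Z_t$ is at least the right derivative of $\min\{U,M_k\}$. That derivative is zero if $U>M_k$, and at least $\min\{\dot U,0\}$ if $U\le M_k$. By (3) and (4),
$$\dot Z_t\ge-CZ_t-G\quad\text{for almost every }t.$$

The jumps of $Z$ have compensator $\big(G-q_{\gamma_t}\varphi(|LX_t|)Z_t\big)dt$. The compensated sum is a martingale, because $\Theta_i\le C|x|^2$ and $\mathbb E\sup|X_t|^2<\infty$. After enlarging $C$, the process $e^{Ct}Z_t$ is therefore a submartingale, and
$$C\,\mathbb E|X_T|^2\ge\mathbb EZ_T\ge e^{-CT}Z_0>0.$$
The constants do not depend on $u$, so the first assertion follows.

The same argument applies on any interval $[t,t+h]$ with $h<t_N(ma_N^-)$. It shows that $\mathbb P(X_t\notin K_{\gamma_t})>0$ implies $\mathbb P(X_{t+h}\notin K_{\gamma_{t+h}})>0$. Dividing an arbitrary horizon into such intervals proves the second assertion. ∎

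### 3.2 Sufficient Conditions

#### 3.2.1 First Sufficient Condition

**Definition 2.** For a family $(V_i)_{i\in E}$ of subspaces of $\operatorname{Ker}B^*$, put $S_i=V_i+\sum_{j:\,q_{ij}>0}V_j$. The family is *$L$-invariant* if
$$A_i^*V_i\subset S_i\ \text{ for every }i,\qquad\operatorname{Im}L^*\subset S_i\ \text{ whenever }V_i\ne\{0\}.$$

The largest such family is easy to compute. Start from $V_i=\operatorname{Ker}B^*$. Replace $V_i$ by $\{0\}$ if $\operatorname{Im}L^*\not\subset S_i$, and by $\{y\in V_i:A_i^*y\in S_i\}$ otherwise. Every $L$-invariant family remains contained in the current one, and the procedure stops after at most $n|E|$ changes.

**Proposition 2.** *If $\varphi(R)\to0$ as $R\to\infty$ and the only $L$-invariant family is zero, then $T^*=0$.*

*Proof.* Fix $T>0$. For $t\le T$, let $v_i(t,x)$ be the infimum of $\mathbb E|X_t|^2$ over bounded controls, starting from $(i,x)$. Then $0\le v_i(t,x)\le C|x|^2$.

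For a fixed bounded control, the cost is continuous in $(t,x)$, by (2) and dominated convergence. Hence $v_i$ is upper semicontinuous. By Lindelöf's property, a fixed countable family of controls gives the same infimum at all points.

For a trajectory $\xi$ of mode $i$ and $0<h<t$, we have
$$v_i(t,\xi(0))\le v_i(t-h,\xi(h))+\int_0^h\varphi(|L\xi(r)|)\sum_jq_{ij}v_j(t-r,\xi(r))\,dr.\tag{6}$$
Indeed, follow $\xi$ until $h\wedge\tau_1$, and then use the best of the first $k$ controls of the countable family. Bound the survival probabilities by $1$ and let $k\to\infty$.

Let $W_i$ be the subspace of those $w$ for which $v_i(t,x+sw)=v_i(t,x)$ for all $s\in\mathbb R$, all $x$ and all $t\in(0,T]$. Put $V_i=W_i^\perp$, so that $S_i^\perp=W_i\cap\bigcap_{q_{ij}>0}W_j$. We show that $(V_i)$ is $L$-invariant.

**Step 1: $V_i\subset\operatorname{Ker}B^*$.** Apply (6) with the constant control $u/h$, and let $h\to0$. The trajectory stays bounded, so upper semicontinuity gives $v_i(t,x)\le v_i(t,x+Bu)$. As $x$ and $u$ are arbitrary, $\operatorname{Im}B\subset W_i$.

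**Step 2: $A_i^*V_i\subset S_i$.** Let $w\in S_i^\perp$. Apply (6) to $\xi(r)=e^{rA_i}(x+w/h)$. None of the value functions in (6) changes when $w/h$ is subtracted from its argument. The function $\xi-w/h$ is bounded on $[0,h]$, uniformly in $h$, and its value at $h$ tends to $x+A_iw$. Thus $v_i(t,x)\le v_i(t,x+A_iw)$. As $x$ and $w$ are arbitrary, $A_iS_i^\perp\subset W_i$, which is the claim.

**Step 3: if $\operatorname{Im}L^*\not\subset S_i$, then $V_i=\{0\}$.** Choose $w\in S_i^\perp$ with $Lw\ne0$. By (K), there is a trajectory $\xi$ from $x$ to $0$ in time $t/2$. Fix a large $s$, and let $h=t/(2k)$ with $sh\le1$.

Put $x_0=x$. On $[lh,(l+1)h]$, start from $x_l+sw$ and use the control of $\xi$. Let $x_{l+1}$ be the endpoint minus $sw+shA_iw$. The subtracted vector lies in $W_i$, by Step 2. Each step creates the error $s(e^{hA_i}-I-hA_i)w=O(sh^2)$, so $x_l=\xi(lh)+O(sh)$. Throughout these steps, the state is $\xi+sw+O(sh)$.

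Adding the corresponding inequalities (6) gives
$$v_i(t,x)\le v_i(t/2,x_k)+C\varphi(s|Lw|-C)\le C(sh)^2+C\varphi(s|Lw|-C),$$
with $C$ independent of $s$ and $h$. Let $k\to\infty$ and then $s\to\infty$. We find $v_i(t,x)=0$, so $W_i=\mathbb R^n$.

By assumption, all the $V_i$ are therefore zero. Hence $v_i(T,x)=v_i(T,0)=0$. ∎

#### 3.2.2 Second Sufficient Condition

Put $F_i^r=\operatorname{Im}[B,\dots,A_i^{r-1}B]$ for $r\ge1$, and $F_i^r=\{0\}$ for $r\le0$.

**Lemma 1.** *(a) Every $x\in F_i^r$ is the term $v_0$ of a finitely supported sequence $(v_k)_{k\in\mathbb Z}$ with $v_{k+1}-A_iv_k\in\operatorname{Im}B$ and $v_k\in F_i^{r+k}$. If $v_k=0$ for $k>l$ and $h$ is a smooth scalar function, then*
$$\xi(t)=\sum_{k\le l}\sigma^{-k}h^{(l-k)}(\sigma t)\,v_k\tag{7}$$
*is a trajectory of mode $i$.*

*(b) Let $L\neq0$ and $K,C_1>0$. For large $\sigma$, there is a trajectory $\chi_i$ of mode $i$ on $[0,K/\sigma]$, from $0$ to $0$, such that*
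$$|\chi_i|\le\sigma^C,\qquad\operatorname{Leb}\{t:|L\chi_i(t)|\le2\}\le\sigma^{-C_1}.$$

*Proof.* (a) The discrete-time system $(A_i,B)$ reaches $x$ from $0$ in $r$ steps, and then returns to $0$ by (K). This gives the sequence. Moreover,
$$\dot\xi-A_i\xi=\sum_{k\le l}\sigma^{-k}h^{(l-k)}(\sigma t)(v_{k+1}-A_iv_k)\in\operatorname{Im}B.$$

(b) Take such a sequence through a vector outside $\operatorname{Ker}L$. Shift the indices so that $0$ is the first one with $Lv_k\ne0$. Use $h(s)=s^D(K-s)^D$, with $D$ larger than all the orders of derivation in (7). Then $\xi$ vanishes at both endpoints.

As $\sigma\to\infty$, the polynomial $s\mapsto L\xi(s/\sigma)$ converges to $h^{(l)}Lv_0\neq0$. Remez's inequality [1] implies that a polynomial of degree at most $2D$, whose supremum norm on $[0,K]$ is at least $c$, has modulus at most $\eta$ on a set of measure at most $C\eta^{1/(2D)}$. Apply this to a coordinate with nonzero limit, and multiply $\xi$ by a sufficiently large power of $\sigma$. ∎

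As in [8], the control will be restarted at each jump. We add to every attempt a multiple of the loop $\chi_i$, which keeps the jump rate low.

**Proposition 3.** *Let $L\neq0$, $N\ge1$ and $m,K,C_0>0$. Suppose that, for all large $\sigma$, there are quadratic forms $Q_i$ and trajectories $\xi_i(\cdot,x)$ of mode $i$ on $[0,K/\sigma]$, from $x$ to $0$ and with controls linear in $x$, satisfying the following.*

*(S1) $\sigma^{-C_0}|x|^2\le Q_i(x)\le\sigma^{C_0}|x|^2$ and $|\xi_i(t,x)|\le\sigma^{C_0}|x|$.*

*(S2) One has*
$$\int_0^{K/\sigma}e^{\sigma t}\sum_jq_{ij}Q_j(\xi_i(t,x))\,dt\le m\sigma^\beta Q_i(x).$$

*Then $T^*\le t_N(ma_N^+)$.*

*Proof.* Fix the initial data and $T>t_N(ma_N^+)$. Choose $a>a_N^+$, $0<\nu<N$ and $0<\alpha<T/\beta$ with $am<(\nu\alpha)^\beta$. Put
$$J=\lceil e^2\alpha\sigma\rceil,\qquad R_k=\sigma^{\nu k},\qquad\rho_k=(\alpha\sigma/k)^\beta .$$
Uniformly for $1\le k\le J$, we have $\rho_k\ge c$ and $\log\log R_k\le(1+o(1))\log\sigma$. For large $\sigma$, it follows that
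$$\varphi(R_k)\le a(\nu k)^{-\beta},\qquad1\le k\le J.\tag{8}$$

**Step 1: the control.** Take $\chi_i$ from Lemma 1, with $C_1=4C_0+\beta+2$. Given $k,i,x$, consider the trajectories
$$\eta=\xi_i(\cdot,x)+lR_k\chi_i,\qquad l=1,\dots,\lceil\sigma^{C_1}\rceil.$$
At a time when $|L\chi_i|>2$, at most one of them satisfies $|L\eta|\le R_k$. Averaging over $l$, one of them satisfies
$$\operatorname{Leb}\{t:|L\eta(t)|\le R_k\}\le2\sigma^{-C_1}.\tag{9}$$
We select the least such $l$, which is a Borel function of $x$.

The $k$-th attempt starts at $\tau_{k-1}$ and follows this trajectory, with $(i,x)=(\gamma_{\tau_{k-1}},X_{\tau_{k-1}})$. If it is completed before the next jump, the state is zero, and we use the zero control from then on. We also use the zero control after $J$ interrupted attempts. For fixed $\sigma$ the resulting control is bounded, hence admissible.

**Step 2: one attempt.** Let $\Omega_k$ be the event that the first $k$ attempts are interrupted, and put
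$$H_k=\mathbb E\big[e^{\sigma\tau_k}Q_{\gamma_{\tau_k}}(X_{\tau_k})1_{\Omega_k}\big],\qquad\pi_k=\mathbb E\big[e^{\sigma\tau_k}1_{\Omega_k}\big].$$
The conditional density of an interruption after time $t$, towards the mode $j$, is at most $q_{ij}\varphi(|L\eta(t)|)$. For any fixed $\varepsilon>0$,
$$Q_j(\eta)\le(1+\varepsilon)Q_j(\xi_i)+\sigma^CR_k^2.$$

Outside the set in (9) we use (8) and (S2). On that set we use $\varphi\le1$ and $Q_j(\xi_i)\le\sigma^{4C_0}Q_i(x)$. The term $(1+\varepsilon)Q_j(\xi_i)$ therefore contributes at most
$$(1+\varepsilon)\big(am\sigma^\beta(\nu k)^{-\beta}+o(1)\big)Q_i(x)\le\rho_kQ_i(x),$$
for $\varepsilon$ small and $\sigma$ large. Splitting the interruption probability in the same way, we obtain
$$H_k\le\rho_kH_{k-1}+\sigma^CR_k^2\pi_{k-1},\qquad\pi_k\le C\sigma^{-2N}\rho_k\pi_{k-1}.\tag{10}$$

**Step 3: iteration.** Let $\Lambda_k=\rho_1\cdots\rho_k=\big((\alpha\sigma)^k/k!\big)^\beta$. Since $\nu<N$, the second inequality in (10) gives $R_{k+1}^2\pi_k\le\sigma^{2\nu}\Lambda_k$ for large $\sigma$. Divide the first inequality by $\Lambda_k$ and sum, using $\rho_k\ge c$ and $J\le C\sigma$. This yields
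$$H_k+R_{k+1}^2\pi_k\le\sigma^C\Lambda_k,\qquad0\le k\le J.$$
Note that $\Lambda_k\le e^{\beta\alpha\sigma}$ for all $k$, and that $\Lambda_J\le(e\alpha\sigma/J)^{\beta J}\le e^{-\beta J}$.

If the $k$-th attempt is in progress at time $T$, then $\tau_{k-1}\ge T-K/\sigma$. By (S1), this event contributes at most $\sigma^Ce^{K-\sigma T}(H_{k-1}+R_k^2\pi_{k-1})$ to $\mathbb E|X_T|^2$. The event $\Omega_J\cap\{\tau_J\le T\}$ contributes at most $\sigma^CH_J$. In all other cases $X_T=0$. Consequently,
$$\mathbb E|X_T|^2\le\sigma^C\big(e^{-\sigma(T-\beta\alpha)}+e^{-\beta J}\big),$$
which tends to zero as $\sigma\to\infty$. ∎

## 4 Equivalent Criteria, Minimal Time and Examples

### 4.1 The Weak Inhibition Case

**Criterion 1.** *Assume (K), $\varphi\to0$ and $\varphi/\omega\to\infty$. If the only $L$-invariant family is zero, then (1) is approximately null-controllable in every time. Otherwise it is approximately null-controllable in no time.*

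*Proof.* The first assertion is Proposition 2. For the second, let $(V_i)$ be a nonzero $L$-invariant family, and let $\Pi_i$ be the orthogonal projector onto $V_i$. The operator $\Pi_iA_i$ vanishes on $S_i^\perp$. Hence, for $m>0$ small enough, the seminorms defined by $m\,y_i(x)^2=\sum_jq_{ij}|\Pi_jx|^2$ satisfy
$$|\Pi_iA_ix|\le y_i(x)+C|\Pi_ix|.$$
Likewise, $|Lx|\le C(y_i(x)+|\Pi_ix|)$ whenever $V_i\neq\{0\}$.

Take $N=1$ and $P_i^\sigma=\Pi_i$. Then (N1) and (N3) hold, and (N2) follows from
$$2y_i|\Pi_ix|-\sigma|\Pi_ix|^2\le\min\{\sigma^{-1}y_i^2,\ 2y_i|\Pi_ix|\}.$$
Proposition 1 gives $T^*\ge ma_1^-=\infty$. ∎

**Remark 1.** (i) For $L=0$ the rates are constant. The condition is then the stationary form of the recursion in [7], and we claim no novelty in that case.

(ii) If $LB\ne0$, then $\operatorname{Im}L^*\not\subset\operatorname{Ker}B^*$, so every $L$-invariant family is zero. By Proposition 2, any decay of $\varphi$ to zero gives $T^*=0$.

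(iii) If $F_i^2=\mathbb R^n$ for all $i$, Steps 1 and 2 of Proposition 2 already force $V_i=\{0\}$. Then $T^*=0$ without any decay of $\varphi$.

### 4.2 The Strong Inhibition Case

**Criterion 2.** *Let $L\ne0$, and let $\kappa\ge3$ satisfy $F_i^\kappa=\mathbb R^n$ for all $i$. If $\varphi=o(\omega^{2\kappa-5})$, then $T^*=0$. If $\varphi=O(\omega^{2\kappa-5})$, then $T^*<\infty$.*

*In particular, if $L\ne0$ and $\varphi(R)=O(R^{-h})$ for some $h>0$, then (K) is necessary and sufficient for approximate null-controllability in any given time.*

*Proof.* Let $\Pi_{i,r}$ be the orthogonal projector onto $F_i^r\cap(F_i^{r-1})^\perp$, and put
$$Q_i(x)=\sum_{r=1}^\kappa\sigma^{2r}|\Pi_{i,r}x|^2.$$
Since $F_i^1=\operatorname{Im}B$ does not depend on $i$, we have $Q_j\le\sigma^{2\kappa-4}Q_i$.

Choose an orthonormal basis adapted to these projectors. For a basis vector $x\in\operatorname{Im}\Pi_{i,r}$, use (7) with $h(s)=s^l/l!$ near $0$ and $h=0$ near $1$. This trajectory joins $x$ to $0$ in time $1/\sigma$. Because $v_k\in F_i^{r+k}$, it satisfies $Q_i(\xi(t))\le C\sigma^{2r}$.

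Extending by linearity, we get $Q_i(\xi_i(t,x))\le CQ_i(x)$ for all $x$. Thus (S1) and (S2) hold with $N=\kappa-2$ and some $m$, and Proposition 3 applies. ∎

**Remark 2.** For $\kappa=3$ the two criteria meet at the scale $\omega$. If $L\ne0$ and $\varphi/\omega$ stays between two positive constants at infinity, their proofs show that $T^*$ is finite, and that it is positive exactly when there is a nonzero $L$-invariant family.

### 4.3 The Critical Case for Single-Input Systems

Let $B=b\in\mathbb R^n$, with $n\ge3$. By (K), there is a unique linear form $\ell_i$ such that $\ell_i(A_i^rb)=0$ for $r<n-1$ and $\ell_i(A_i^{n-1}b)=1$. Put
$$c_{ij}=\ell_j(A_ib),\qquad\mathsf M=(q_{ij}c_{ij}^2)_{i,j\in E},$$
and let $\mu$ be the spectral radius of $\mathsf M$. One has $\mu>0$ exactly when all the $c_{ij}$ are nonzero along some cycle of the transition graph. If the graph has a cycle, this holds for generic $(A_i)$ and $b$.

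**Theorem 1.** *Assume (K), $B=b$, $n\ge3$, $\mu>0$, $L\ne0$ and $Lb=0$. Suppose that the limit*
$$a=\lim_{R\to\infty}\varphi(R)\Big(\frac{\log R}{\log\log R}\Big)^{2n-5}$$
*exists in $[0,\infty]$. Then*
$$T^*=\frac{2n-5}{n-2}\,(a\mu)^{1/(2n-5)}.$$
*If $a>0$, the system is not exactly null-controllable in any time.*

*Proof.* Put $N=n-2$, so that $\beta=2n-5$.

**Step 1: coordinates.** The forms $z_i^r(x)=\ell_i(A_i^rx)$, for $0\le r\le N+1$, are coordinates on $\mathbb R^n$. In mode $i$ we have $\dot z_i^r=z_i^{r+1}$ for $r\le N$, and the control prescribes $\dot z_i^{N+1}$. Every smooth function $z$ therefore defines a trajectory, with $z_i^r=z^{(r)}$.

The forms $z_i^0,\dots,z_i^N$ are a basis of the forms vanishing on $b$. Hence each $z_j^r$ with $r\le N$ is a combination of them, and so is each row of $L$. Evaluating at $A_ib$ shows that
$$z_j^0-c_{ij}z_i^N\in\operatorname{span}(z_i^0,\dots,z_i^{N-1}).\tag{11}$$
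We write $\zeta_i^r=\sigma^{-r}z_i^r$.

**Step 2: an identity.** Let $D$ denote derivation. For a smooth function $h$, put
$$\eta_r=D^{N-1-r}(1+D)^rh\quad(0\le r<N),\qquad S=\sum_r\eta_r,\qquad p(h,h',\dots,h^{(N-1)})=\sum_r\eta_r^2.$$
The form $p$ is positive definite on $\mathbb R^N$, and $p(1,0,\dots,0)=1$.

From $D\eta_0=h^{(N)}$ and $D\eta_{r+1}=D\eta_r+\eta_r$, we get $D\eta_r=h^{(N)}+\sum_{l<r}\eta_l$ and $(1+D)^Nh=h^{(N)}+S$. It follows that
$$Dp+p=2Sh^{(N)}+S^2=\big((1+D)^Nh\big)^2-\big(h^{(N)}\big)^2.\tag{12}$$

The function $h(s)=e^{-s}\sum_{r<N}s^r/r!$ satisfies $(1+D)^Nh=0$, and $h(s)=1+O(s^N)$ at $0$. Multiplying (12) by $e^s$ and integrating gives $\int_0^\infty e^s|h^{(N)}|^2ds=1$.

Now cut off $h$ for large $s$, and cut off $h-1$ on a short interval $[0,\delta]$. The first change has arbitrarily small weighted norm, and the second changes the integral by $O(\delta)$. Thus, for any $\varepsilon>0$, there are $K>0$ and a smooth $\psi_0$ on $[0,K]$, equal to $1$ near $0$ and to $0$ near $K$, such that
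$$\int_0^Ke^s|\psi_0^{(N)}|^2ds\le1+\varepsilon.\tag{13}$$

**Step 3: the upper bound.** Choose a vector $w$ with positive entries and $\mathsf Mw\le(\mu+\varepsilon)w$. Put
$$Q_i=w_i\Big((\zeta_i^0)^2+\sigma\sum_{r=1}^{N+1}(\zeta_i^r)^2\Big).$$
By Step 1, $\zeta_j^0=c_{ij}\sigma^N\zeta_i^N+O(\sigma^{N-1}|\zeta_i|)$, and $\zeta_j^r=O(\sigma^{N-1}|\zeta_i|)$ for $1\le r\le N+1$. Therefore
$$Q_j=\sigma^{2N}\big(w_jc_{ij}^2(\zeta_i^N)^2+O(\sigma^{-1}|\zeta_i|^2)\big).\tag{14}$$

For $1\le r\le N+1$, let $\psi_r$ be smooth, equal to $s^r/r!$ near $0$ and to $0$ near $K$. Let $\xi_i(\cdot,x)$ be the trajectory defined by
$$z(t)=\sum_{r=0}^{N+1}\zeta_i^r(x)\,\psi_r(\sigma t).$$
It joins $x$ to $0$ in time $K/\sigma$, and (S1) holds. Along it, $|\zeta_i|\le CQ_i(x)^{1/2}$ and
$$\zeta_i^N(\xi_i(t,x))=\zeta_i^0(x)\psi_0^{(N)}(\sigma t)+O\big(\sigma^{-1/2}Q_i(x)^{1/2}\big).$$
By (13) and (14), the left side of (S2) is at most $\big((\mu+\varepsilon)(1+\varepsilon)+o(1)\big)\sigma^\beta Q_i(x)$. Proposition 3 therefore applies with every $m>\mu$, and $T^*\le t_N(a\mu)$.

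**Step 4: the lower bound.** Now take a nonzero $w\ge0$ with $\mathsf Mw=\mu w$, and put
$$P_i^\sigma=w_i\,p(\zeta_i^0,\dots,\zeta_i^{N-1}),\qquad y_i=\sqrt{w_i}\,|z_i^N|.$$
The kernels contain $b$ and do not depend on $\sigma$, and (N1) holds. By (12), with $S$ evaluated at $\zeta_i$,
$$2\langle P_i^\sigma x,A_ix\rangle+\sigma P_i^\sigma(x)=\sigma w_i(2S\zeta_i^N+S^2)\ge-\sigma w_i\min\{(\zeta_i^N)^2,\ 2|S\zeta_i^N|\}.$$
Since $S^2\le Np$, this gives (N2).

Suppose that $0<P_i^\sigma(x)<\sigma^{-\beta}y_i(x)^2$. Then $w_i>0$, and $|z_i^r|\le C\sigma^{-1/2}|z_i^N|$ for $r<N$. By Step 1, $|Lx|\le Cy_i(x)$. By Step 1 and (11), uniformly in $\sigma'\ge\sigma$,
$$\big((\sigma')^{-r}z_j^r\big)_{r<N}=z_i^N\big((c_{ij},0,\dots,0)+O(\sigma^{-1/2})\big).$$
As $p(1,0,\dots,0)=1$, it follows that
$$\sum_jq_{ij}P_j^{\sigma'}(x)\ge\big((\mathsf Mw)_i-o(1)\big)|z_i^N|^2=(\mu-o(1))\,y_i(x)^2.$$
Thus (N3) holds for every $m<\mu$. Choose $\gamma_0$ with $w_{\gamma_0}>0$, and $X_0$ with $\ell_{\gamma_0}(X_0)\ne0$. Proposition 1 gives $T^*\ge t_N(a\mu)$, and also the last assertion. ∎

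In particular, the exponent $2\kappa-5$ in Criterion 2 cannot be lowered for any $\kappa\ge3$.

**Example 1.** We use the drift matrices of [8, Example 3], without the jumps of the state. Let $E=\{0,1\}$ and $q_{01}=q_{10}=1$, and consider
$$\text{mode }0:\ \dot x=(u,x_1,x_2),\qquad\text{mode }1:\ \dot x=(u,x_3,x_1),\qquad Lx=x_2.$$
Here $\ell_0(x)=x_3$, $\ell_1(x)=x_2$ and $\mu=1$. Theorem 1 gives the following values.

| $\varphi(R)$ for large $R$ | $T^*$ |
|---|---|
| $1$, or $(\log R)^{-1/2}$ | $\infty$ |
| $a\log\log R/\log R$, with $a>0$ | $a$ |
| $1/\log R$, or $1/(1+R^h)$ with $h>0$ | $0$ |

The case $\varphi\equiv1$ can be checked directly. If $n_t$ counts the jumps, then $(-1)^{n_t}e^t\ell_{\gamma_t}(X_t)$ is a martingale for every admissible control. Hence $\mathbb E|X_T|^2\ge e^{-2T}\ell_{\gamma_0}(X_0)^2$. Both modes are controllable, so the additional hypothesis in [8, Section 4.2] cannot simply be dropped.

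**Example 2.** Add an integrator in front of this system, by setting $\dot x_0=u$ and $\dot x_1=x_0$ in both modes. Take $\varphi(R)=(\log(e+R))^{-1/2}$. Every $L$-invariant family is orthogonal to $b=e_0$ and to $A_ib=e_1$.

If $Lx=x_1$, the only such family is therefore zero, and $T^*=0$ although $Lb=0$. If $Lx=x_2$, the family $V_0=\mathbb Re_3$, $V_1=\mathbb Re_2$ is $L$-invariant, and $T^*=\infty$. Under weak inhibition, controllability thus depends on which component regulates the switch.

## 5 Conclusions and Perspectives

For continuous switch systems with controllable modes, we have identified three effects of self-inhibition. A factor $\varphi$ tending to zero more slowly than $\omega$ leads to an invariance criterion involving $L$. For $L\ne0$, a sufficiently high power of $\omega$, and hence any Hill function, makes Kalman's condition sufficient. Between these regimes, an autonomous finite-dimensional system with unconstrained controls can have a positive, finite minimal time, and can be approximately null-controllable without ever being exactly so.

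Theorem 1 does not decide controllability at $T=T^*$. Outside its hypotheses, for $\kappa\ge4$ and a nonzero $L$-invariant family, our results leave a gap between the scales $\omega$ and $\omega^{2\kappa-5}$. We have not treated jumps of the continuous component, rates increasing with the state, or sign constraints.
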